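# Counting close states in short panels: sample-size exponents for generic regression-based hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression-based hidden Markov model (RHMM) observed at $T$ visits is a finite mixture, and its order selection theory has drawn on that of mixtures. We show that the two behave very differently when the states are close. Consider a stationary RHMM whose $K$ coefficient vectors in $\mathbb R^d$ lie at mutual distances of order $\delta$. The responses are normal with known variance or Poisson, and the covariates are bounded and i.i.d. with a known nondegenerate law. For almost every transition matrix and arrangement of the coefficients, local estimation of the coefficients or of the transitions requires of order $\delta^{-2\kappa}$ subjects, where the integer $\kappa$ depends only on the task and on $(K,T,d)$. The same holds for order selection, with necessity proved near models that have a duplicated state. We determine the three exponents within about a factor of two for all $K$, $T$ and $d$. For fixed $T$ and $d$, they grow like $K^{1/(d\lceil T/2\rceil)}$ for the order and the coefficients, and like $K^{1/(d\lfloor T/2\rfloor)}$ for the transitions. We also find the leading constants, except for the order and the coefficients when $T$ is odd and $d\ge2$. For $d=1$, successive visits reduce the order exponent from about $2K$ to $K$, $2\sqrt{2K}$, $\sqrt{2K}$, and so on. The order exponent corresponds to the classical scale $n^{-1/4}$ exactly when $K\le d\lceil T/2\rceil+1$.

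*Keywords:* hidden Markov model, local minimax rate, longitudinal data, moment matching, order selection.

*MSC:* Primary 62M05, Secondary 62C20

## 1. Introduction

Hidden Markov models (HMMs) are used in longitudinal studies to divide an unobserved process into stages, such as the phases of a disease. These studies typically follow many subjects for a few visits, and the stages may differ little relative to the noise. The investigator then needs to know how many subjects it takes to count and describe the stages, and how much one more visit would help.

The order of an HMM can be estimated consistently by penalized distances, penalized likelihoods and spectral methods [8, 9, 15, 18]. Another approach fuses nearby states through a double penalty [7, 13, 19]. Lin and Song [16] developed it for the regression-based HMM (RHMM). They proved consistency on the assumption that the fitted mixing measure lies within $O(n^{-1/4})$ of the truth, and they supported this assumption by writing the RHMM as a finite mixture and appealing to Chen [6]. Their theorem concerns a fixed model. For $K$ close components, however, the mixture rate deteriorates to $n^{-1/(4K-2)}$ [10, 25]. If the analogy held there too, even a moderate number of close states would be out of reach.

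Close states in HMMs have been studied only recently. Abraham, Gassiat and Naulet [1, 2] obtained the minimax rates for two states. The work nearest to ours is that of Pham, Le, Rinaldo and Ho [21], who treat Gaussian panels with any $K$ and fixed $T\ge2$. When all centers form one cluster with separation $\delta$, their error bounds carry the factor $\delta^{-(2K-2)}$ for the centers and $\delta^{-(2K-1)}$ for state-sequence probabilities. They show by explicit examples that these powers are sharp. Thus the worst case has the mixture exponent, whatever the value of $T$. Longer windows are known to help generic identifiability [4, 12], but those results do not give the cost of close states.

In this study, we determine that cost for Lebesgue almost every stationary model whose states form a single cluster, under regularity conditions that cover normal and Poisson regression. For a scalar state parameter, the factor $\delta^{-(2K-2)}$ becomes roughly $\delta^{-2\sqrt{2K}}$ with three visits and $\delta^{-\sqrt{2K}}$ with four. We prove lower bounds that match these powers to first order in $K$. We also give results for every $T$ and every number $d$ of coefficients, covering the transition matrix and the order. For the order, the lower bound holds on an open set of models near those with a duplicated state, which is the situation that fusion penalties address.

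Several tools are borrowed. The principle that the first informative moment governs the sample size appears in [10, 25] and, with Jacobian ranks, in [5]. Our upper bounds combine the moment matrices of Lindsay [17] with the past–future factorization of [11, 12]. The middle visit is shared between past and future, as in tensor decompositions with a Vandermonde factor [22]. Our argument for second moments is related to partial realization theory [23]. The main new step is to show that these upper bounds are nearly optimal, by constructing Markov chains with prescribed moments.

Section 2 defines the exponents and states the main results. Section 3 gives an estimator that needs no knowledge of the configuration. Section 4 works out examples, and Section 5 describes what remains open. Conditions and proofs are in the appendices.

## 2. Regression-based Hidden Markov Model with Close States

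### 2.1. Model Description

We observe $(y_{it},x_{it})$ for $n$ independent subjects at visits $t\in\{1,\dots,T\}$. The hidden states $S_{it}\in\{1,\dots,K\}$ form a stationary Markov chain with transition matrix $P$ and marginal law $\pi$. The covariates $x_{it}\in\mathbb R^d$ are i.i.d., have a known law, and are independent of the chain. Given the states and covariates, the responses are independent, with density $f(y\mid x_{it},\beta_k)$ in state $k$. The coefficients lie in a compact convex set $\Omega\subset\mathbb R^d$ with an interior point $\beta_0$. The main example is

$$f(y\mid x,\beta)=\exp\{y\,x^\top\beta-\psi(x^\top\beta)\}f_*(y).\tag{1}$$

We assume Conditions A1 and A2 of Appendix A. They hold for normal regression with known variance and for Poisson regression, provided that $x$ is bounded and no nonzero homogeneous polynomial vanishes on its support. This includes an intercept together with bounded covariates that have a joint density. It also includes an intercept alone, which gives the ordinary HMM with $d=1$.

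Let $\Theta_k$ be the compact set of all stationary parameters $\Psi=(\pi,P,\beta_1,\dots,\beta_k)$, with zero probabilities and repeated coefficients allowed. Every model with fewer than $k$ states is represented in $\Theta_k$.

**Definition 1.** A *configuration* is a pair $\omega=(P,b)$, where $P$ is a stochastic matrix with positive entries and $b=(b_1,\dots,b_K)\in(\mathbb R^d)^K$. The set of configurations is $\mathcal C_K$. For small $\delta\in(0,1]$, the model $\Psi_\delta(\omega)$ has transition matrix $P$ and coefficients
$$\beta_k=\beta_0+\delta b_k .$$
A *splitting* of a configuration replaces one state by two copies. The copies inherit its coefficient and its outgoing probabilities, and they share its incoming probabilities.

"Almost every" refers to Lebesgue measure on $\mathcal C_K$. For normal responses, letting $\delta\to0$ is equivalent to fixing the coefficients and letting the noise level grow like $1/\delta$.

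### 2.2. Resolution Exponents

A *word* is a sequence $w=(c_1,c_2,\dots)$ of multi-indices in $\{0,1,\dots\}^d$, finitely many of them nonzero. Its *length* is the position of its last nonzero term, and the zero word has length zero. Its *degree* $|w|$ is the sum of all its entries. Let $\mathcal W_m(a)$ be the set of words of length at most $m$ and degree at most $a$. It has
$$N_m(a)=\binom{md+a}{a}$$
elements.

Put $D_j=\operatorname{diag}(b_{1j},\dots,b_{Kj})$, and let $D^c$ be the monomial in $D_1,\dots,D_d$ with multi-index $c$. The moments of a configuration are

$$\mu(w)=E\prod_{t=1}^T b_{S_t}^{c_t}=\pi^\top D^{c_1}PD^{c_2}\cdots PD^{c_T}\mathbf 1,\qquad \mu_r(\omega)=\{\mu(w)\}_{w\in\mathcal W_T(r)}.\tag{2}$$

The map $\mu_r$ is rational in $\omega$. Its Jacobian therefore has the same rank almost everywhere, which we call its generic rank.

**Definition 2.** Let $K\ge2$.

- The *order exponent* $\kappa_O$ is the least $r$ for which $\mu_r$ has a larger generic rank on $\mathcal C_K$ than on $\mathcal C_{K-1}$.
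- The *coefficient exponent* $\kappa_\beta$ is the least $r$ for which $\mu_r$ and $(\mu_r,b)$ have the same generic rank on $\mathcal C_K$.
- For $T\ge2$, the *transition exponent* $\kappa_P$ is defined in the same way with $(\mu_r,P)$.

These integers depend only on $(K,T,d)$. Theorem 2 shows that they are finite.

### 2.3. Asymptotic Properties

Theorem 1 shows that the exponents give the exact order of the required sample size. Theorem 2, our main result, evaluates them.

**Theorem 1.** *Assume A1 and A2, and let $K\ge2$. For almost every $\omega_0\in\mathcal C_K$ and every sufficiently small closed ball $\mathcal U$ centered at $\omega_0$, the following hold for all $n$ and all sufficiently small $\delta$, with constants free of $n$ and $\delta$.*

*(1) The local minimax risk for the coefficients satisfies*
$$\inf_{\hat\beta}\sup_{\omega\in\mathcal U}E_{\Psi_\delta(\omega)}\max_k\|\hat\beta_k-\beta_k\|\asymp\delta\min\{1,(n\delta^{2\kappa_\beta})^{-1/2}\}.$$

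*(2) If $T\ge2$, then*
$$\inf_{\hat P}\sup_{\omega\in\mathcal U}E_{\Psi_\delta(\omega)}\|\hat P-P\|\asymp\min\{1,(n\delta^{2\kappa_P})^{-1/2}\}.$$

*(3) There is a test of $\Theta_{K-1}$ against $\Psi_\delta(\mathcal U)$ whose two maximal error probabilities sum to at most $C/(n\delta^{2\kappa_O})$.*

*Moreover, there is an open set $\mathcal O\subset\mathcal C_K$, containing every splitting of almost every member of $\mathcal C_{K-1}$, with the following property.*

*(4) For $\omega\in\mathcal O$ and small $\delta$, the maximal error probabilities of any test of $\Theta_{K-1}$ against $\Psi_\delta(\omega)$ sum to at least $\frac12\exp(-C_\omega n\delta^{2\kappa_O})$.*

The risk in (1), maximized over $\delta$, is of order $n^{-1/(2\kappa_\beta)}$. By (3) and (4), at almost every $\omega\in\mathcal O$ the $K$th state can be detected consistently if and only if $n\delta^{2\kappa_O}\to\infty$.

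To state the main result, define for $m\ge1$

$$\begin{aligned}\alpha_m&=\min\{a\ge0:N_m(a)\ge K\},\\ \alpha_m'&=\min\{a\ge0:N_m(a)+N_{m-1}(2a+1)-N_{m-1}(a)\ge K\},\\ \gamma_T&=\alpha_{\lceil T/2\rceil}+\alpha_{\lfloor T/2\rfloor+1}.\end{aligned}$$

Since $\alpha_m$ is nonincreasing in $m$, we have $\gamma_T\le2\alpha_{\lceil T/2\rceil}$.

**Theorem 2.** *Let $K\ge2$, $T\ge1$ and $d\ge1$.*

*(1) We have*
$$\alpha_{\lceil T/2\rceil}\le\kappa_O\le\gamma_T,\qquad \alpha_{\lceil T/2\rceil}\le\kappa_\beta\le\gamma_T+1,$$
*and, for $T\ge2$,*
$$\alpha_{\lfloor T/2\rfloor}\le\kappa_P\le\gamma_{T-1}+1 .$$

*(2) If $T=2m$, then $\kappa_P\ge2\alpha_m'$. If $T=2m-1$ and $d=1$, then $\kappa_O\ge2\alpha_m'$ and $\kappa_\beta\ge2\alpha_m'+1$.*

*(3) If $K\le d\lceil T/2\rceil+1$, then $\kappa_O=2$ and $\kappa_\beta=3$. Otherwise, both are at least $3$.*

**Corollary 1.** *Fix $T$ and $d$, and let $K\to\infty$. If $T$ is even or $d=1$, then $\kappa_O\sim\kappa_\beta\sim\gamma_T$. For all $T\ge2$ and all $d$, $\kappa_P\sim\gamma_{T-1}$. Here*
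$$\gamma_{2m-1}\sim2\{(md)!\,K\}^{1/(md)},\qquad\gamma_{2m}\sim\{(md)!\,K\}^{1/(md)}.$$

**Remark 1.** Part (3) identifies the role of the scale $n^{-1/4}$ used in [16]. Near duplicated states, it is the generic detection boundary exactly when $K\le d\lceil T/2\rceil+1$. It is never the uniform rate for estimating close coefficients, because $\kappa_\beta\ge3$ limits that rate to $n^{-1/6}$. This does not conflict with statements about a fixed model.

**Remark 2.** The restriction to almost every configuration is needed. Suppose that $P=\varrho I+(1-\varrho)\mathbf 1\pi^\top$. Expanding (2) expresses every moment of degree $r$ through $\varrho$ and one-visit moments of degree at most $r$. The moment-matching lower bounds for mixtures then persist for every $T$.

## 3. Estimation

The estimators in Theorem 1 may use $\beta_0$, $\delta$ and $\mathcal U$. We now give a procedure that needs only an upper bound $\bar K$ on the order. It is a penalized minimum-distance method in the spirit of MacKay [18].

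Lemma 1 in Appendix B supplies finitely many functions $\phi_j(y,x)$. For normal and Poisson regression, they are polynomials. Let $M(\Psi)$ be the vector of the expectations of all products $\prod_{t=1}^T\phi_{j_t}(y_{it},x_{it})$, and let $\hat M$ be its sample version. Define

$$(\hat K,\hat\Psi)\in\operatorname*{argmin}_{k\le\bar K,\ \Psi\in\Theta_k}\bigl\{\|\hat M-M(\Psi)\|+\lambda_nk\bigr\}.\tag{3}$$

**Theorem 3.** *Assume A1 and A2. Let $2\le K\le\bar K$ and $\sqrt n\lambda_n\to\infty$. Then $\Pr(\hat K>K)\to0$ uniformly over $\Theta_K$. For almost every $\omega\in\mathcal C_K$, the following hold under $\Psi_{\delta_n}(\omega)$ whenever $\lambda_n=o(\delta_n^{\kappa_O})$.*

*(1) $\Pr(\hat K=K)\to1$.*

*(2) If $n\delta_n^{2(\gamma_T+1)}\to\infty$, then $\max_k\|\hat\beta_k-\beta_k\|=o_p(\delta_n)$ after relabeling.*

*(3) If $T\ge2$ and $n\delta_n^{2(\gamma_{T-1}+1)}\to\infty$, then also $\hat P\to P$ in probability.*

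Thus (3) attains the order threshold of Theorem 1 up to the factor $\sqrt n\lambda_n$, which may diverge arbitrarily slowly. No convergence rate is assumed for the fitted mixing measure.

## 4. Examples

Table 1 displays Corollary 1 for $d=1$. Each even visit halves the exponent for the order and the coefficients, and each further odd visit lowers its power of $K$. The transition exponent follows one visit behind.

**Table 1:** Leading terms of the exponents as $K\to\infty$, for $d=1$.

| $T$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\kappa_O,\ \kappa_\beta$ | $2K$ | $K$ | $2\sqrt{2K}$ | $\sqrt{2K}$ | $2(6K)^{1/3}$ | $(6K)^{1/3}$ |
| $\kappa_P$ | | $2K$ | $K$ | $2\sqrt{2K}$ | $\sqrt{2K}$ | $2(6K)^{1/3}$ |

The bounds can also coincide at finite $K$. For $T=d=1$, we have $\alpha_1=\alpha_1'=K-1$. Hence $\kappa_O=2K-2$ and $\kappa_\beta=2K-1$, in agreement with [10, 25].

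For $T=3$, $d=1$ and $K=(a+1)(a+2)/2$, we have $\alpha_2=\alpha_2'=a$. Hence $\kappa_O=2a$ and $\kappa_\beta=2a+1$ exactly. Locating ten generic close states takes of order $\delta^{-38}$ subjects with one visit, and $\delta^{-14}$ with three.

Finally, take $K=5$ and $T=4$, the order and panel length of the application in [16]. The order exponent equals two when $d\ge2$. With an intercept alone, seven visits are needed for that value.

## 5. Discussion

For generic RHMMs with close states, the number of visits determines the power of $1/\delta$ in the required number of subjects. From three visits on, that power grows sublinearly in $K$ for the order and the coefficients, even when $d=1$.

Several questions remain. First, for odd $T$ and $d\ge2$, we determine $\kappa_O$ and $\kappa_\beta$ only within about a factor of two. For $T=1$, the Alexander–Hirschowitz theorem [3] gives $\kappa_O\sim(d+1)^{1/d}\alpha_1$, so neither of our bounds is sharp there. Second, the lower bound for the order holds on $\mathcal O$. Elsewhere, nonnegativity of the probabilities may make detection easier. Third, the constants depend on the configuration, and we do not treat several separated clusters of states. Fourth, our results do not cover binary responses, binary or time-invariant covariates, or unknown state-specific variances. Finally, (3) is a nonconvex problem, and we make no claim about its computation.

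## Appendix A: Regularity Conditions

Write $E_\beta$ for expectation over one pair $(y,x)$ with coefficient $\beta$.

**A1.** For every integer $L$, every polynomial in $\beta$ is a limit in $C^L(\Omega)$ of functions $\beta\mapsto E_\beta\phi$ with $\sup_{\beta\in\Omega}E_\beta\phi^2<\infty$.

**A2.** The ratio $f(y\mid x,\beta)/f(y\mid x,\beta_0)$ is positive and smooth in $\beta$. The ratio, its reciprocal and each of its derivatives are bounded on $\Omega$ by functions of $(y,x)$ with finite moments of all orders under $\beta_0$.

We check these for the normal and Poisson cases of (1), with covariates as in Section 2.1. For A2, each bound can be taken of the form $Ce^{C|y|}$.

For A1, the monomials of degree $j$ in $x$ have a nonsingular Gram matrix. For each $c$ with $|c|=j$, there is therefore a polynomial $g_c$ with $E\{g_c(x)(x^\top\beta)^j\}=\beta^c$. It remains to approximate $\theta^j$, where $\theta=x^\top\beta$, by conditional means of polynomials in $y$. In the normal case, a Hermite polynomial gives $\theta^j$ exactly. In the Poisson case, the factorial moments are $e^{l\theta}$, and polynomials in $e^\theta$ are dense in $C^L$ on compact intervals.

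## Appendix B: Proof of Theorems

We begin with two lemmas. The first relates moments to the data, and the second interprets Definition 2.

For $\Psi\in\Theta_k$, let $\mu_r^\delta(\Psi)$ be the vector (2) computed with $b_l=(\beta_l-\beta_0)/\delta$.

**Lemma 1.** *(a) Given $\bar K$, there are finitely many functions $\phi_j$ such that $E\|\hat M-M(\Psi)\|^2\le C/n$ on $\Theta_{\bar K}$ and*
$$\|\mu_r^\delta(\Psi)-\mu_r^\delta(\Psi')\|\le C_r\delta^{-r}\|M(\Psi)-M(\Psi')\|\tag{4}$$
*for all $r$, all $\delta\le1$ and all $\Psi,\Psi'\in\Theta_{\bar K}$.*

*(b) Suppose that two configurations, possibly of different orders, have the same $\mu_{r-1}$. Then the Kullback–Leibler divergence between the corresponding samples is at most $Cn\delta^{2r}$. If $\mu_{r-1}$ is constant on a smooth curve $\omega_\varepsilon$, then for small $\varepsilon$ the divergence between the samples from $\Psi_\delta(\omega_\varepsilon)$ and $\Psi_\delta(\omega_0)$ is at most $Cn\varepsilon^2\delta^{2r}$.*

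**Proof.** (a) Put $L=2\bar K-1$, and let $\mathcal P_L$ be the polynomials of degree at most $L$. We use Kergin interpolation [14, 20]. For any list $Z$ of $L+1$ points of $\Omega$, there is a linear projection $\mathcal K_Z:C^L(\Omega)\to\mathcal P_L$ with $\mathcal K_Zg=g$ on $Z$. Its norm is bounded uniformly in $Z$, since it is given by integrals of derivatives of $g$ over simplices with vertices in $Z$.

By A1, choose $\phi_c$ for $|c|\le L$ so that $h_c(\beta)=E_\beta\phi_c$ is close to $\beta^c$ in $C^L$. Let $A$ be the linear map $\beta^c\mapsto h_c$. We may arrange that $\|\mathcal K_ZA-I\|\le1/2$ on $\mathcal P_L$ for every $Z$. For any polynomial $g$, the function
$$A(\mathcal K_ZA)^{-1}\mathcal K_Zg$$
then agrees with $g$ on $Z$. It is a combination of the $h_c$ whose coefficients are bounded uniformly in $Z$.

Let $Z$ list the coefficient vectors of $\Psi$ and $\Psi'$. Apply the construction to each factor $(\beta-\beta_0)^{c_t}$. By conditional independence, $\delta^{|w|}\mu(w)$ is the same bounded linear combination of the entries of $M$ under both models. This proves (4). The variance bound follows from conditional independence and A1.

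(b) Let $\Lambda(\delta,\omega)$ be the likelihood ratio of one subject with respect to the one-state model at $\beta_0$. The derivative $\partial_\delta^j\Lambda(0,\omega)$ is a linear combination of the moments of degree $j$, with coefficients depending only on the data. Taylor's formula and A2 give
$$|\Lambda(\delta,\omega)-\Lambda(\delta,\omega')|\le F\delta^r,\qquad 1/\Lambda\le F,$$
where $F$ has all moments under the one-state model. Along the curve, the same argument applied to $\partial_\varepsilon\Lambda$ gives the bound $F|\varepsilon|\delta^r$. The $\chi^2$ divergence for one subject is thus at most $C\delta^{2r}$ or $C\varepsilon^2\delta^{2r}$, respectively. It dominates the Kullback–Leibler divergence, which adds over subjects. □

Let $V_{K,r}$ be the complex Zariski closure of $\mu_r(\mathcal C_K)$. Call a complex triple $(\pi,P,b)$ a *signed chain* if
$$P\mathbf 1=\mathbf 1,\qquad\pi^\top P=\pi^\top,\qquad\pi^\top\mathbf 1=1.\tag{5}$$

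**Lemma 2.** *(a) The variety $V_{K,r}$ is irreducible, and its dimension is the generic rank of $\mu_r$. It contains the moments (2) of every signed chain with $K$ states. When $d=1$, this remains true if $D_1$ is replaced by any matrix and $\mathbf 1$ by any vector satisfying (5). Also, $\kappa_O>r$ if and only if $V_{K-1,r}=V_{K,r}$.*

*(b) If $r<\kappa_\beta$, then almost every configuration lies on a smooth curve with $\mu_r$ constant and $\dot b\ne0$. If $r\ge\kappa_\beta$, then near almost every configuration $b$ is a Lipschitz function of $\mu_r$. The same statements hold for $P$ and $\kappa_P$.*

**Proof.** (a) Signed chains are parametrized polynomially by
$$P=\mathbf 1\pi^\top+(I-\mathbf 1\pi^\top)X(I-\mathbf 1\pi^\top),$$
where $\pi^\top\mathbf 1=1$ and $X$ and $b$ are arbitrary. The real parameters that give configurations form a nonempty open set, which is Zariski dense. Hence $V_{K,r}$ is the closure of a polynomial image of an affine space. This gives the first three claims.

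For $d=1$, any matrix is a limit of matrices with simple eigenvalues for which the distinguished vector has a nonzero component in every eigenspace. In a suitably scaled eigenbasis, such a matrix is diagonal and that vector is $\mathbf 1$. The extension follows because $V_{K,r}$ is closed.

Splitting preserves moments, so $V_{K-1,r}\subset V_{K,r}$. By irreducibility, equality holds exactly when the dimensions agree. Equality passes to smaller $r$ by projection.

(b) The kernel of the Jacobian decreases with $r$. Work at a point where $\mu_r$ and $(\mu_r,b)$ both have their generic ranks. If the ranks differ, the kernel contains a vector with $\dot b\ne0$. By the constant rank theorem, this vector is tangent to a curve in the fiber of $\mu_r$. If the ranks agree, complete a maximal independent set of components of $\mu_r$ to local coordinates. Then $b$ is a smooth function of those components alone. The argument for $P$ is identical. □

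**Proof of Theorem 1.** For the upper bound in (1), minimize $\|\hat M-M(\Psi)\|$ over $\Psi_\delta(\mathcal U)$. By Lemma 1(a) and Lemma 2(b), $E\|\hat b-b\|\le Cn^{-1/2}\delta^{-\kappa_\beta}$. Also $\|\hat b-b\|\le C$. Multiplying by $\delta$ gives the bound.

For the lower bound, take the curve through $\omega_0$ given by Lemma 2(b) with $r=\kappa_\beta-1$. Set
$$\varepsilon=c\min\{1,(n\delta^{2\kappa_\beta})^{-1/2}\}$$
with $c$ small. By Lemma 1(b), the samples from $\Psi_\delta(\omega_0)$ and $\Psi_\delta(\omega_\varepsilon)$ have bounded divergence. Their coefficients differ by at least a constant times $\delta\varepsilon$. Le Cam's two-point bound [24, Chapter 2] completes (1). The proof of (2) is the same.

For (3), let $r=\kappa_O$. Some polynomial vanishes on $V_{K-1,r}$ but not on $V_{K,r}$, so it is nonzero at $\mu_r(\omega_0)$ for almost every $\omega_0$. For small $\mathcal U$, the set $\mu_r(\mathcal U)$ therefore has positive distance from $V_{K-1,r}$. That variety contains $\mu_r^\delta(\Theta_{K-1})$ for every $\delta$. By (4),

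$$\inf_{\omega\in\mathcal U}\ \inf_{\Psi'\in\Theta_{K-1}}\|M(\Psi_\delta(\omega))-M(\Psi')\|\ge c\,\delta^{\kappa_O}.\tag{6}$$

Reject when $\hat M$ is at distance at least $c\delta^{\kappa_O}/2$ from $M(\Theta_{K-1})$, and apply Chebyshev's inequality.

For part (4), let $r=\kappa_O-1$ and $V=V_{K-1,r}=V_{K,r}$. For almost every $\omega^-\in\mathcal C_{K-1}$, the point $\mu_r(\omega^-)$ is nonsingular on $V$ and the Jacobian at $\omega^-$ has rank $\dim V$. Near that point, the real points of $V$ form a manifold of dimension $\dim V$, onto which $\mu_r$ is a submersion. Hence $\mu_r(\mathcal C_{K-1})$ contains a neighborhood of $\mu_r(\omega^-)$ in the real points of $V$.

A splitting of $\omega^-$ has the same moments as $\omega^-$, and $\mu_r(\mathcal C_K)\subset V$. Every $\omega$ close enough to the splitting thus shares its $\mu_r$ with some member of $\mathcal C_{K-1}$. Let $\mathcal O$ be the union of these neighborhoods. Lemma 1(b) and the Bretagnolle–Huber inequality [24, Chapter 2] give the claim. □

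The proof of Theorem 2 needs three more lemmas. Write $w=(c,w')$ for a word with first term $c$ and tail $w'$. Define *future* column vectors $\rho_w$ and *past* row vectors $o_w$ by

$$\rho_0=\mathbf 1,\quad\rho_{(c,w')}=D^cP\rho_{w'},\qquad o_0=\pi^\top,\quad o_{(c,w')}=o_{w'}PD^c.\tag{7}$$

Suppose that $u$ and $v$ have lengths at most $s\ge1$ and $s'\ge1$. Then $o_uD^c\rho_v$ is a moment involving at most $s+s'-1$ visits, and $o_uP\rho_v$ is a moment involving at most $s+s'$ visits. Call a nonempty finite set of words *closed* if it contains the tail of each member. Such a set contains the zero word.

**Lemma 3.** *Let $\mathcal M$ be closed, with $|\mathcal M|\le K$. For almost every configuration, the matrix $(o_u\rho_v)_{u,v\in\mathcal M}$ is nonsingular. If $|\mathcal M|<K$, there are then real vectors $p$ and $q$ with*
$$o_wp=0,\quad q^\top\rho_w=0\quad(w\in\mathcal M),\qquad q^\top p=1.\tag{8}$$

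**Proof.** First let $K=|\mathcal M|$. Distinct monomials are linearly independent. We can therefore choose sequences $\xi_k=(\xi_{k1},\xi_{k2},\dots)$ in $\mathbb R^d$, for $k\le K$, such that the vectors
$$e_w=\Bigl(\prod_t\xi_{kt}^{c_t}\Bigr)_{k\le K},\qquad w\in\mathcal M,$$
form a basis of $\mathbb R^K$. Set $b_k=\xi_{k1}$, and define $P$ on this basis by $Pe_w=e_{(0,w)}$. Then $P\mathbf 1=\mathbf 1$, and induction on the length gives $\rho_w=e_w$ for $w\in\mathcal M$.

Thus $\det(\rho_w)_{w\in\mathcal M}$ is a nonzero polynomial on the affine space $\{(P,b):P\mathbf 1=\mathbf 1\}$. It is nonzero almost everywhere on the open subset $\mathcal C_K$.

Put $\Pi=\operatorname{diag}(\pi)$. The vector $\Pi^{-1}o_w^\top$ is the future vector of the reversed chain $\Pi^{-1}P^\top\Pi$. Reversal is a smooth involution of $\mathcal C_K$, so the $o_w$ also form a basis almost everywhere.

For $K>|\mathcal M|$, apply repeated splitting to a configuration with $|\mathcal M|$ states for which the matrix is nonsingular. Its entries are moments, so they do not change. Its determinant is therefore a nonzero rational function on $\mathcal C_K$.

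Finally, choose $p\ne0$ with $o_wp=0$ for all $w\in\mathcal M$. By nonsingularity, $p$ is outside the span of the $\rho_w$, and so $q$ exists. □

**Lemma 4.** *We have $\kappa_O\le\gamma_T$. For almost every $\omega=(P,b)$, the following also hold for any sequence of stationary $K$-state chains $(\pi^{(l)},P^{(l)},b^{(l)})$. If their moments $\mu_{\gamma_T+1}$ converge to those of $\omega$, then $b^{(l)}\to b$ after relabeling. If $T\ge2$ and their moments $\mu_{\gamma_{T-1}+1}$ converge to those of $\omega$, then also $P^{(l)}\to P$.*

**Proof.** For $s\ge1$, list $\mathcal W_s(\alpha_s)$ by increasing length. The first $K$ words form a closed set. Let $O$ have the corresponding past vectors as rows. Let $R$ have as columns the future vectors obtained in the same way from an integer $s'\ge1$. By Lemma 3, both matrices are invertible almost everywhere.

Take $s=\lceil T/2\rceil$ and $s'=T+1-s$. The entries of $H=OR$ are components of $\mu_{\gamma_T}$. Its determinant vanishes for chains with $K-1$ states, so $\kappa_O\le\gamma_T$.

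The entries of $H_j=OD_jR$ are components of $\mu_{\gamma_T+1}$. For any $K$-state chain with $H$ invertible, $H^{-1}H_j=R^{-1}D_jR$. Consequently,
$$\det\Bigl(z_0I-\sum_{j=1}^dz_jH^{-1}H_j\Bigr)=\prod_{k=1}^K(z_0-z^\top b_k).$$
Convergence of the moments implies convergence of this polynomial. The $b^{(l)}$ are then bounded, and unique factorization shows that each limit point is a relabeling of $b$.

For the last claim, take $s=\lfloor T/2\rfloor$ and $s'=T-s$, so that $\alpha_s+\alpha_{s'}=\gamma_{T-1}\ge\gamma_T$. Assume that the $b_k$ are distinct. After relabeling, any limit point $(\pi',P',b)$ of the sequence satisfies
$$O'R'=OR,\qquad O'D_jR'=OD_jR,\qquad O'P'R'=OPR.$$
The matrix $R'R^{-1}$ commutes with every $D_j$ and is therefore diagonal. It fixes $\mathbf 1$, which is the first column of both $R$ and $R'$. Hence $R'=R$, and then $O'=O$ and $P'=P$. □

The next lemma is the key to the lower bounds. It shows that the transition matrix alone can produce any small change in the low-degree moments.

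**Lemma 5.** *Let $T=2m$ and $N_m(r)\le K$. Let $\mathcal A$ be the affine space of real arrays $\{\mu'(w)\}_{w\in\mathcal W_{2m}(r)}$ such that $\mu'(0)=1$ and $\mu'((0,w))=\mu'(w)$ for $w\in\mathcal W_{2m-1}(r)$. At almost every configuration, the map $P\mapsto\mu_r(P,b)\in\mathcal A$ is a submersion.*

**Proof.** By Lemma 3, we may assume that the $o_w$ with $w\in\mathcal W_m(r)$ are linearly independent, and likewise the $\rho_w$. Given $\mu'\in\mathcal A$ near $\mu_r(P,b)$, we construct a stochastic matrix $P'$ with $\mu_r(P',b)=\mu'$. Each choice below is the least-norm correction subject to independent linear constraints. Thus $P'$ depends smoothly on $\mu'$ and equals $P$ at $\mu'=\mu_r(P,b)$, which proves the lemma.

For $u=(c_1,\dots,c_m)$ and $v=(c_1',\dots,c_m')$ with $|u|+|v|\le r$, write
$$\mu'(u\mid v)=\mu'(c_m,\dots,c_1,c_1',\dots,c_m').$$
For the moments of a chain, this quantity is $o_uP\rho_v$. The definition of $\mathcal A$ gives

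$$\mu'(u\mid(c,v))=\mu'((c,u)\mid v)\quad\text{when $u$ and $v$ have length at most $m-1$}.\tag{9}$$

*Past vectors.* For $u\in\mathcal W_{m-1}(r)$, choose a row $f_u$ near $o_uP$ such that
$$f_uD^c\mathbf 1=\mu'((c,u)\mid0)\qquad(|c|\le r-|u|).$$
Put $o'_{(c,u)}=f_uD^c$. This defines $o_u'$ for all $u\in\mathcal W_m(r)$. These rows are close to the $o_u$, hence independent, and they satisfy $o_u'\mathbf 1=\mu'(u\mid0)$.

*Future vectors.* Put $\rho_0'=g_0=\mathbf 1$. Take the nonzero words $v=(c,v')\in\mathcal W_m(r)$ in order of increasing length. Put $\rho_v'=D^cg_{v'}$, and choose $g_v$ near $P\rho_v$ such that

$$o_u'g_v=f_u\rho_v'\quad\text{for all }u\in\mathcal W_{m-1}(r),\tag{10}$$

$$o_u'g_v=\mu'(u\mid v)\quad\text{for all $u$ of length $m$ with }|u|+|v|\le r.\tag{11}$$

Both relations also hold for $v=0$, by (9). Moreover, (11) extends to shorter words $u$ with $|u|+|v|\le r$. This is already known for $v=0$, and induction on the length of $v$ gives
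$$o_u'g_v=f_uD^cg_{v'}=o'_{(c,u)}g_{v'}=\mu'((c,u)\mid v')=\mu'(u\mid v).$$

*Transition matrix.* We require
$$o_u'P'=f_u\quad(u\in\mathcal W_{m-1}(r)),\qquad P'\rho_v'=g_v\quad(v\in\mathcal W_m(r)).$$
Write these equations as $AP'=F$ and $P'B=G$. Here $A$ has full row rank, $B$ has full column rank, and (10) says that $AG=FB$. With $^+$ denoting the pseudoinverse, a solution is
$$P'=A^+F+(I-A^+A)\{GB^++P(I-BB^+)\}.$$

The equations for the zero word give $P'\mathbf 1=\mathbf 1$ and $o_0'P'=o_0'$. Also $o_0'\mathbf 1=1$, and $P'$ is positive because it is close to $P$. Hence $o_0'$ is its stationary law. By (7), the $o_u'$ and $\rho_v'$ are the past and future vectors of $(P',b)$. Its moments are therefore $o_u'P'\rho_v'=o_u'g_v=\mu'(u\mid v)$. □

**Proof of Theorem 2.** Each construction below is carried out at almost every configuration.

*Step 1: upper bounds.* Lemma 4 gives $\kappa_O\le\gamma_T$. Applied to constant sequences, it also shows that $b$ takes finitely many values on the fiber of $\mu_{\gamma_T+1}$. By Lemma 2(b), $\kappa_\beta\le\gamma_T+1$. In the same way, $\kappa_P\le\gamma_{T-1}+1$.

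*Step 2: lower bounds for the order and the coefficients in (1).* Let $m=\lceil T/2\rceil$ and $r=\alpha_m-1$, so that $N_m(r)\le K-1$. Dropping a visit only discards moments, so it suffices to treat $T=2m$. By Lemma 5, the generic rank of $\mu_r$ equals $\dim\mathcal A$ on both $\mathcal C_{K-1}$ and $\mathcal C_K$. Hence $\kappa_O>r$. The same lemma shows that any $\dot b$ can be offset by some $\dot P$. Hence $\kappa_\beta>r$.

*Step 3: lower bounds for the transitions.* Let $m=\lfloor T/2\rfloor\ge1$, and let $p,q$ satisfy (8). For small $\varepsilon$, the matrix $P+\varepsilon pq^\top$ is stochastic with stationary law $\pi$. The derivative at $\varepsilon=0$ of a moment of degree at most $r$ is a sum of terms
$$(o_up)(q^\top\rho_v),\tag{12}$$
where the lengths of $u$ and $v$ sum to at most $T$ and $|u|+|v|\le r$.

Take $r=\alpha_m-1$ and $\mathcal M=\mathcal W_m(r)$. One of $u,v$ has length at most $m$, so every term vanishes. Thus $\kappa_P\ge\alpha_m$, which completes (1).

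Part (2) is trivial if $\alpha_m'=0$. Otherwise, put $a=\alpha_m'-1$ and
$$\mathcal M=\mathcal W_m(a)\cup\mathcal W_{m-1}(2a+1).\tag{13}$$
This set is closed and has fewer than $K$ elements. It has the following property.

(∗) *If the lengths of $u$ and $v$ sum to at most $2m$ and $|u|+|v|\le2a+1$, then $u$ or $v$ belongs to $\mathcal M$. Hence (12) vanishes.*

Indeed, either one of the words has length at most $m-1$, or both have length $m$ and one has degree at most $a$. For $T=2m$, property (∗) gives $\kappa_P>2a+1$, that is, $\kappa_P\ge2\alpha_m'$.

*Step 4: $T=2m-1$ and $d=1$.* Use (13) again, and write $D=D_1$. Its diagonal entries are distinct. For small $\varepsilon$, the matrix $D_\varepsilon=D+\varepsilon pq^\top$ therefore has simple real eigenvalues $b_k(\varepsilon)$. Let the columns of $U_\varepsilon$ be the spectral projections of $\mathbf 1$ onto its eigenspaces. Then $U_\varepsilon$ is smooth, and
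$$U_0=I,\qquad U_\varepsilon\mathbf 1=\mathbf 1,\qquad U_\varepsilon^{-1}D_\varepsilon U_\varepsilon=\operatorname{diag}\{b(\varepsilon)\}.$$

Thus $(U_\varepsilon^{-1}PU_\varepsilon,b(\varepsilon))$ is a curve of configurations with stationary laws $\pi^\top U_\varepsilon$. Its moments are given by (2) with $D_\varepsilon$ in place of $D$.

Differentiate a moment of degree at most $2a+2$. A factor $pq^\top$ at visit $t$ produces a term (12) with lengths at most $t$ and $2m-t$, and with total degree at most $2a+1$. By (∗), the derivative is zero. Taking traces gives $\sum_k\dot b_k=q^\top p=1$. Hence $\kappa_\beta\ge2a+3=2\alpha_m'+1$.

For the order, let $Q=I-pq^\top$. This is a projection onto the $(K-1)$-dimensional space $E=q^\perp$, with $Q\mathbf 1=\mathbf 1$ and $\pi^\top Q=\pi^\top$. Define on $E$
$$\tilde P=QP|_E,\qquad\tilde D=QD|_E.$$
The relations (5) hold for $\tilde P$, the vector $\mathbf 1\in E$, and the restriction of $\pi^\top$ to $E$.

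In a moment of this system of degree at most $2a+1$, expand every $Q$ as $I-pq^\top$. Consider a term containing at least one $pq^\top$. Its leftmost $p$ and rightmost $q^\top$ contribute a factor (12) to which (∗) applies. Only the original moment remains. By Lemma 2(a), $\mu_{2a+1}(\omega)\in V_{K-1,2a+1}$ for almost every $\omega$. The two varieties therefore coincide, and $\kappa_O\ge2a+2=2\alpha_m'$.

*Step 5: part (3).* Let $m=\lceil T/2\rceil$. One state can match all moments of degree one, so $\kappa_O\ge2$. If $K\le md+1$, then $\gamma_T=2$, and Step 1 gives $\kappa_O=2$ and $\kappa_\beta\le3$.

Suppose that $K\ge md+2$. Take $\mathcal M=\mathcal W_m(1)$, which has $md+1$ elements, and define $E$ and $\tilde P$ as in Step 4. Put $D_0=I$. For $j,l\in\{0,\dots,d\}$, we have $D_l\mathbf 1\in E$ and
$$\pi^\top D_j\tilde P^sD_l\mathbf 1=\pi^\top D_jP^sD_l\mathbf 1\qquad(0\le s\le2m-1).\tag{14}$$
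Indeed, each extra term in the expansion contains $(\pi^\top D_jP^ip)(q^\top P^{i'}D_l\mathbf 1)$ with $i+i'\le2m-1$. One of $i,i'$ is at most $m-1$, so the term vanishes by (8).

The matrix $(\pi^\top D_jD_l\mathbf 1)_{j,l=0}^d$ is nonsingular almost everywhere. Since $K-1\ge d+1$, some law $(\pi',b')$ on $K-1$ points has the same mean and covariance as $(\pi,b)$. The space $E$ is the direct sum of the span of the $D_l\mathbf 1$ and the common kernel in $E$ of the $\pi^\top D_j$. The space $\mathbb R^{K-1}$ has the corresponding decomposition for $(\pi',b')$. Hence there is an isomorphism $U:E\to\mathbb R^{K-1}$ with
$$UD_l\mathbf 1=D_l'\mathbf 1,\qquad\pi'^\top D_j'U=\pi^\top D_j|_E.$$
By (14), the signed chain $(\pi',U\tilde PU^{-1},b')$ has the same moments as $\omega$ up to degree two. Lemma 2(a) gives $\kappa_O\ge3$.

It remains to show that $\kappa_\beta\ge3$ in all cases. Let $B$ now be the $K\times d$ matrix with rows $b_k^\top$. For a probability vector $\pi'$ near $\pi$, choose smoothly an orthogonal matrix $\Gamma$ with $\Gamma\sqrt\pi=\sqrt{\pi'}$ and with $\Gamma=I$ at $\pi'=\pi$. Put
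$$U=\Pi'^{-1/2}\Gamma\,\Pi^{1/2},\qquad P'=UPU^{-1},\qquad B'=UB,$$
where $\Pi'=\operatorname{diag}(\pi')$. Then $U\mathbf 1=\mathbf 1$ and $U^\top\Pi'U=\Pi$. So $P'$ is a positive stochastic matrix with stationary law $\pi'$, and
$$\pi'^\top B'=\pi^\top B,\qquad B'^\top\Pi'P'^sB'=B^\top\Pi P^sB\quad(s\ge0).$$
Thus $\mu_2$ is unchanged. Move $\pi'$ in a direction with $\dot\pi^\top B\ne0$. The first identity then forces $\dot B\ne0$. □

**Proof of Corollary 1.** Since $N_m(a)\sim a^{md}/(md)!$, we have $\alpha_m\sim\{(md)!K\}^{1/(md)}$ and $\alpha_{m+1}=o(\alpha_m)$. Since $N_{m-1}(2a+1)=o(a^{md})$, we also have $\alpha_m'\sim\alpha_m$. Substitute these relations into parts (1) and (2) of Theorem 2. □

**Proof of Theorem 3.** Let $\Psi$ be the true parameter and $e_n=\|\hat M-M(\Psi)\|$. By Lemma 1(a), $\Pr(e_n\ge\lambda_n)\le C/(n\lambda_n^2)\to0$, uniformly over $\Theta_K$. On the event $e_n<\lambda_n$, comparing the criterion (3) at $\hat\Psi$ and at $\Psi$ gives
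$$\hat K\le K,\qquad\|M(\hat\Psi)-M(\Psi)\|\le(K+1)\lambda_n.$$
If $\lambda_n=o(\delta_n^{\kappa_O})$, then (6) rules out $\hat K<K$ for large $n$. This proves (1).

On the event $\hat K=K$, the same comparison gives $\|M(\hat\Psi)-M(\Psi)\|\le2e_n=O_p(n^{-1/2})$. By (4), $\mu_r^{\delta_n}(\hat\Psi)\to\mu_r(\omega)$ in probability whenever $n\delta_n^{2r}\to\infty$. Parts (2) and (3) follow by applying Lemma 4 along almost surely convergent subsequences. □
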